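# RECOVERING RICCI CURVATURE FROM DEGREE-HETEROGENEOUS NETWORKS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrete curvatures are used to describe the geometry of networks, but they are strongly affected by node degrees. The Degree-Corrected Ricci Curvature (DCRC) removes this effect in block models. We ask whether an edge statistic can be degree-corrected and also measure Ricci curvature. To pose the question, we place the degree-corrected block model on an unknown $D$-dimensional Riemannian manifold, with connection range $\varepsilon$. No function of degrees and common-neighbor counts, DCRC included, determines even the sign of the curvature. We construct a statistic that converges to the Ricci curvature in the direction of the edge. It uses only the unweighted graph within a bounded number of hops. The positions, communities, smooth link function, sampling density and degree parameters are all unknown. The degree parameters may be heavy-tailed and may depend discontinuously on position, and the average degree $d$ may be an arbitrarily small power of the network size $n$. The statistic is consistent when $nd\,\varepsilon^{D+4}$ grows polynomially. When this quantity stays bounded, no local curvature is consistent, even if all node parameters and the link are revealed.

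## 1 INTRODUCTION

Discrete versions of Ricci curvature (Forman, 2003; Ollivier, 2009) are widely used to summarize the neighborhood of an edge. They have been applied to community detection (Sia et al., 2019; Park & Li, 2025), and their signs are read as statements about the shape of a network (Ni et al., 2015). Degree heterogeneity puts this reading in doubt. For example, a flat latent space with power-law degrees produces networks that look hyperbolic (Krioukov et al., 2010).

The paper *Degree-Corrected Ricci Curvature for Networks* (Anonymous, n.d.) shows how degrees distort several curvatures under the degree-corrected block model (DCBM; Karrer & Newman, 2011). It proposes $\mathrm{DCRC}(i,j)=n_{ij}/(n_in_j)$, where $n_i$ is a degree and $n_{ij}$ counts common neighbors. It also argues that common neighbors are the effective sample of any curvature, so that the average degree must exceed $\sqrt n$. A block model has no Ricci tensor, however, so a basic question remains: *can a local statistic remove degree heterogeneity and retain Ricci curvature, and how much data does it need?*

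Existing convergence theorems do not answer this question. Van der Hoorn et al. (2020) prove that Ollivier curvature converges on uniformly sampled hard-threshold geometric graphs. At the scale of one hop, their theorem uses the true length of every edge and average degree above $n^{2/3}$. Their theorem for unweighted graphs concerns surfaces and a growing number of hops. García Trillos & Weber (2023) give nonasymptotic bounds for uniform samples when local distances are known to within $o(\varepsilon^3)$. Hickok & Blumberg (2023) estimate scalar curvature from distances. Lubold et al. (2023), Wilkins-Reeves & McCormick (2022) and Li et al. (2023) allow node effects, but specify the link and fit spaces of constant curvature.

A related line of work reconstructs latent distances in models without degree parameters (Huang et al., 2025; 2026; Fefferman et al., 2025). With a smooth link, a node of degree $d$ cannot be located more precisely than $\varepsilon/\sqrt d$. Distance errors of order $o(\varepsilon^3)$ therefore require $d\varepsilon^4\to\infty$. We show that curvature can be recovered far below this level. Our contributions are as follows.

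**Theory.** We determine the threshold for recovering Ricci curvature by a local statistic. It is $m\varepsilon^4=n^{o(1)}$, where $m=nd\varepsilon^D$ is the order of the number of edges in a latent ball of radius $\varepsilon$. The effective sample is thus the set of nearby edges, and a typical edge need not lie in any triangle. For $D\ge3$ we also obtain the optimal error rate, up to an arbitrarily small power of $n$.

**Methodology.** We introduce the Matrix-corrected Ricci Curvature (MRC), which replaces the three counts in DCRC by matrices. To our knowledge, it is the first network curvature proved to converge to the Ricci curvature of a general manifold under degree heterogeneity.

All proofs are in the Appendix.

## 2 LIMITATIONS OF COUNT-BASED CURVATURES

**A block model with geometry.** Let $(M,g)$ be a closed, connected, smooth Riemannian manifold of dimension $D\ge2$. The link $F:[0,\infty)\to[0,1]$ is smooth and nonincreasing, and vanishes on $[L^2,\infty)$ for some $L\ge1$. We assume $F(0)=1$ and $F'(0)=-1/2$; these values fix the units of the degree parameters and of length. The range $\varepsilon$ may depend on $n$. It satisfies $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a constant and $4L\varepsilon_0$ is smaller than the injectivity radius.

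**Definition 1** (Geometric DCBM). *Let $P$ be a symmetric $K\times K$ matrix with unit diagonal and off-diagonal entries in $[0,1)$. Node $u$ has a position $y_u\in M$, a community indicator vector $\pi_u\in\{0,1\}^K$ and a degree parameter $\theta_u\in(0,1]$. Given these, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent Bernoulli variables with means*
$$\Omega_{uv}=\theta_u\theta_v\cdot\pi_u^\top P\pi_v\cdot F(r_{uv}^2),\qquad r_{uv}=\operatorname{dist}_g(y_u,y_v)/\varepsilon. \tag{1}$$

Without the last factor, this is the DCBM. Combining degree parameters with a distance kernel is standard (Serrano et al., 2008; Bringmann et al., 2019).

When we study an edge $(ij)$, the parameters of $i$ and $j$ are fixed. Those of the other nodes are i.i.d. from a law that may depend on $n$. Write $\theta_u=\sqrt\rho\,w_u$, where $\rho\le1$ controls sparsity, and put
$$N=n\varepsilon^D,\qquad d=\rho N,\qquad m=Nd.$$
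Under Assumption 1 below, these are the orders of the number of nodes in an $\varepsilon$-ball, the average degree, and the number of edges in an $\varepsilon$-ball.

**Definition 2** (Target and locality). *Let $e_{ij}$ be the unit vector at $y_i$ pointing along the minimizing geodesic to $y_j$. The Ricci curvature of $(ij)$ is*
$$\kappa_{ij}=\varepsilon^2\operatorname{Ric}_{y_i}(e_{ij},e_{ij}).$$
*An edge statistic is $R$-local if it is a possibly randomized function of the subgraph induced by the nodes within $R$ hops of $\{i,j\}$.*

Thus $\kappa_{ij}$ is the Ricci curvature of $\gamma=g/\varepsilon^2$, the metric in the network's own unit of length. Ollivier's curvature has the same factor $\varepsilon^2$. A statistic is *consistent* if its error is $o(\varepsilon^2)$ in probability. We also need the slope of the kernel along the edge,
$$\Delta_{ij}=\pi_i^\top P\pi_j\cdot2r_{ij}\,|F'(r_{ij}^2)|.$$

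**A motivating example.** Let $K=1$, let $w$ be bounded, and suppose that the density $f$ of the positions and the first two moments of $w$ given $y$ are fixed, positive and continuous. As $\varepsilon\to0$, replacing the counts over the other nodes by their means turns DCRC into
$$\frac{1+o(1)}{N}\cdot\frac{\mathbb E[w^2\mid y_i]}{f(y_i)\,\mathbb E[w\mid y_i]^2}\cdot\psi(r_{ij}),$$
where $\psi$ depends only on $F$ and $D$. The parameters $\theta_i,\theta_j$ cancel. What remains is governed by the density, the degrees of nearby nodes and the length of the edge. No other formula in the same counts avoids this problem.

**Proposition 1.** *Let $K=1$ and $\operatorname{vol}(M)=1$. Let $y_u$ be uniform on $M$, and let $w_u$ be independent of $y_u$ and uniform on $[1/4,3/4]$. For every point $y$, unit vector $e$ at $y$, and sufficiently small $\varepsilon$, there are endpoint parameters with $y_i=y$, $e_{ij}=e$, $w_i,w_j\in[1/4,3/4]$ and $\Delta_{ij}\ge c(F,D)>0$ such that the law of $(n_i,n_j,n_{ij})$ given $A_{ij}=1$ depends only on $(n,\rho,\varepsilon,D,F)$.*

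The Forman, Jaccard and Lower Ricci curvatures studied in Anonymous (n.d.) are functions of this triple, as is DCRC. Each can therefore have exactly the same law on a sphere as on a hyperbolic manifold, however large $n$ is.

## 3 MATRIX-CORRECTED RICCI CURVATURE (MRC)

**3.1 Population analysis.** Degree parameters multiply the kernel by a function of one endpoint at a time. A mixed derivative of the logarithm removes all such factors.

**Lemma 1.** *Take any charts around $y_i$ and $y_j$, and any positive smooth functions $a_i,a_j$ on them. With $r$ denoting $\gamma$-distance, put*
$$H_{ij}(s,s')=a_i(s)\,a_j(s')\,\pi_i^\top P\pi_j\,F\big(r(s,s')^2\big),$$
*and define $H_{ii}$ in the same way. Then*
$$\gamma_{kl}(s)=\partial_{s_k}\partial_{s'_l}\log H_{ii}(s,s')\big|_{s'=s}. \tag{2}$$
*At $(y_i,y_j)$, the $\gamma$-gradient in $s$ of $H_{ij}(s,s')/\sqrt{H_{ii}(s,s)}$ is $a_j\Delta_{ij}$ times the $\gamma$-unit vector $\varepsilon e_{ij}$.*

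Formula (2) is familiar from information geometry (Eguchi, 1992) and optimal transport (Kim & McCann, 2010). It shows that four derivatives of $H_{ii}$ determine the curvature, in any chart and without knowledge of $F$.

The difficulty is statistical. No chart is observed, and the coordinates of a node can be estimated only to within $d^{-1/2}$, whereas we aim for error $m^{-1/2}$. We will construct an exactly smooth chart from the graph, and estimate monomials in its coordinates with almost no bias. The errors at different nodes then average out.

**3.2 Definition of MRC.** The inputs are the graph, $n$, $D$, the order $d$ of the average degree, and tuning parameters $q,p,h,\Gamma$. If a step is undefined, the output is zero.

*Step 1 (Splitting and screening).* Assign each node other than $i,j$ independently and uniformly to one of the classes $W,V_1,\dots,V_q,Z,U,T^1,T^2$. Among these nodes, discard those whose number of neighbors in $W$ is outside $[d/\Gamma,\Gamma d]$, and then discard $W$. Add $i,j$ to $Z$.

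*Step 2 (Localization).* For $u\in Z\cup U\cup T^1\cup T^2$ and $v\in V_q$, let $\bar J_u(v)$ be the fraction of the paths $u,v_1,\dots,v_q$, with $v_l\in V_l$, that end at $v$. Set
$$\delta(u,u')=\sum_{v\in V_q}|\bar J_u(v)-\bar J_{u'}(v)|,$$
or $\delta=2$ if either node has no such path. For $a\in Z$, the *cells* $U_a,T^1_a,T^2_a$ consist of the nodes $u$ of $U,T^1,T^2$, respectively, with $\delta(a,u)\le h^2$. The *patch* of $i$ is $Z_i=\{a\in Z:\delta(i,a)\le h\}$.

*Step 3 (Chart).* Let $X_u(a)=|U_a|^{-1}\sum_{v\in U_a}A_{uv}$. For $a_1,\dots,a_D\in Z$ and $b\in Z_i$, put
$$\hat z_b=\big(X_b(a_l)/X_b(i)\big)_{l\le D}.$$
Choose $a_1,\dots,a_D\in Z$ and $b_1,\dots,b_D\in Z_i$ to maximize $|\det(\hat z_{b_1}-\hat z_i,\dots,\hat z_{b_D}-\hat z_i)|$. A zero maximum counts as undefined.

*Step 4 (Monomials).* For $u\in T^1\cup T^2$, define linear forms in $(A_{uv})_{v\in U}$ by
$$Y_0=X_u(i),\qquad Y_l=\big(X_u(a_l)-\hat z_{i,l}X_u(i)\big)/h\quad(1\le l\le D).$$
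For a product of such forms, let $[\,\cdot\,]$ denote its expansion with every term that repeats an index $v$ deleted. For multi-indices $|\beta|\le p$, put
$$\xi^i_u(\beta)=\big[Y_0^{p-|\beta|}Y_1^{\beta_1}\cdots Y_D^{\beta_D}\big],\qquad\omega^i_u=\big[Y_0^{p-1}\big].$$
Define $Z_j,\xi^j,\omega^j$ in the same way.

*Step 5 (Matrix degree correction).* For $a\in Z_i$, $b\in Z_j$ and $\ell=1,2$, let
$$G^\ell_i(a,\beta)=\frac1{|T^\ell_a|}\sum_{u\in T^\ell_a}\xi^i_u(\beta),\qquad B_{ij}(a,b)=\frac1{|T^1_a||T^2_b|}\sum_{u\in T^1_a}\sum_{v\in T^2_b}\omega^i_uA_{uv}\omega^j_v.$$
With $+$ denoting the pseudoinverse, set
$$\hat C_{ij}=(G^1_i)^+B_{ij}\big((G^2_j)^+\big)^\top,\qquad\hat H_{ij}(s,s')=\sum_{\beta,\beta'}\hat C_{ij}(\beta,\beta')(s/h)^\beta(s'/h)^{\beta'}. \tag{3}$$
Define $\hat H_{ii}$ by replacing $j$ with $i$.

**Definition 3** (MRC). *Let $\hat\gamma$ be the symmetric part of the right side of (2), with $\hat H_{ii}$ in place of $H_{ii}$. Let $\hat e$ be the $\hat\gamma$-gradient of $\hat H_{ij}(s,0)/\hat H_{ii}(s,s)^{1/2}$ at $s=0$, scaled to unit length (any unit vector if the gradient vanishes). Then*
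$$\mathrm{MRC}(i,j)=\operatorname{Ric}_{\hat\gamma}(\hat e,\hat e)\big|_{s=0}.$$

Like DCRC, formula (3) divides a count by one degree factor for each endpoint. Several ingredients have precedents. Long paths are used to compare nodes by Abbe & Sandon (2015) and Borgs et al. (2017). Edge densities into clusters serve as coordinates in Huang et al. (2025). Ratios cancel degrees in SCORE (Jin, 2015). Hausman et al. (1991) use repeated measurements to correct polynomial regression with noisy covariates.

**3.3 Large-deviation bounds for MRC.** We make two assumptions.

**Assumption 1.** *There is a constant $\Lambda$ such that, for every Borel set $B\subset M$ and every community $k$,*
$$\mathbb E[(1+w)\mathbf 1\{y\in B\}]\le\Lambda\operatorname{vol}(B),\qquad\mathbb P\big(y\in B,\ \pi(k)=1,\ \Lambda^{-1}\le w\le\Lambda\big)\ge\operatorname{vol}(B)/\Lambda.$$

**Assumption 2.** *There is a constant $\alpha>0$ such that $d_*:=d\min\{1,w_i,w_j\}\ge n^\alpha$.*

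Assumption 1 requires neither smoothness nor independence between position, community and degree. It allows power laws with finite mean. Assumption 2 allows any polynomial degree.

Fix $\eta>0$. Take $\Gamma$ to be a sufficiently large constant, and set
$$q=\lceil1/\alpha\rceil+1,\qquad\chi=\frac{\min\{\alpha,\eta\}}{2D+20},\qquad h=n^{-\chi},\qquad p=\lceil1/\chi\rceil. \tag{4}$$
An event holds *with overwhelming probability* (w.o.p.) if, for every $b>0$, it fails with probability at most $n^{-b}$ for large $n$. The following bounds are uniform in $\rho$, $\varepsilon$, the node law and the endpoint parameters. They are also uniform over $C^\infty$-compact families of metrics.

**Theorem 1** (Recovery of the curvature tensor). *Under Assumptions 1–2, w.o.p. there is a chart around $y_i$, uniformly bi-Lipschitz for $\gamma$, whose origin is within $\gamma$-distance $n^\eta d_*^{-1/2}$ of $y_i$ and in which*
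$$\max_{|\beta|\le2}\big|\partial^\beta(\hat\gamma-\gamma)(0)\big|\le n^\eta m^{-1/2}.$$
*The Riemann and Ricci tensors at the origin obey the same error bound.*

**Theorem 2** (Recovery of the edge curvature). *MRC is $(7q+2)$-local and computable in polynomial time. Under Assumptions 1–2, if $\Delta_{ij}>0$, then w.o.p., conditionally on $A_{ij}=1$,*
$$|\mathrm{MRC}(i,j)-\kappa_{ij}|\le n^\eta\left(\frac1{\sqrt m}+\frac{\varepsilon^2}{\Delta_{ij}\sqrt{d_*}}\right). \tag{5}$$

The first term is the cost of learning the tensor. The second is the cost of learning the position and direction of the edge.

**3.4 Lower bounds and the sharp threshold.** The next result holds around every model in our class.

**Theorem 3** (Lower bounds). *Take any model satisfying Assumptions 1–2 with $\Delta_{ij}>0$, and set $A_{ij}=1$.*

*(a) There are a smooth family of metrics $g_t$, $|t|\le t_0$, with $g_0=g$, and a constant $c>0$ with the following property. For every $R\ge1$, every $R$-local statistic has error at least*
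$$c\min\big\{\varepsilon^2,\ (mR^{D+4})^{-1/2}\big\}$$
*with probability at least $1/4$ under some $g_t$. This remains true if the statistic is also given $F,P,\varepsilon$ and all the triples $(y_u,\pi_u,\theta_u)$.*

*(b) Fix $y_i$ and a direction $e_{ij}$ that is not an eigenvector of $\operatorname{Ric}_{y_i}$. There is a second position for $y_j$, at the same distance from $y_i$, such that every function of the whole graph has error at least $c\,\varepsilon^2/\sqrt{w_jd}$ with probability at least $1/4$ under one of the two positions.*

In (a), the positions are revealed as points of the smooth manifold, without the metric. Directions as in (b) occur only for $D\ge3$. In those dimensions, for edges with $w_i,w_j,\Delta_{ij}\asymp1$, the best worst-case error of a local statistic is therefore
$$\min\{\varepsilon^2,m^{-1/2}\}+\varepsilon^2d^{-1/2},$$
up to the factor $n^\eta$. The error $\varepsilon^2$ is attained by the constant zero.

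Call an edge *regular* if $\min\{w_i,w_j,\Delta_{ij}\}\ge1/\log n$.

**Corollary 1** (Sharp threshold). *Let $D\ge2$, and fix $\alpha,\eta>0$. Suppose that Assumption 1 holds and $d\ge n^\alpha$.*

- *If $nd\,\varepsilon^{D+4}\ge n^\eta$, then MRC, suitably tuned, satisfies $\max|\varepsilon^{-2}\mathrm{MRC}(i,j)-\operatorname{Ric}_{y_i}(e_{ij},e_{ij})|\to0$ in probability, where the maximum is over all regular edges. If $F'<0$ wherever $F>0$, these account for a fraction $1-o(1)$ of the expected number of edges.*
- *If $nd\,\varepsilon^{D+4}=O(1)$, no statistic of bounded radius is consistent. If $nd\,\varepsilon^{D+4}\le n^{-\eta}$, then in the worst case no statistic of radius $n^{o(1)}$ finds the sign of $\kappa_{ij}$ with probability above $1/2+o(1)$.*

**Remark.** When $\rho\asymp1$, the threshold is $d=n^{2/(D+2)}$, whereas distance errors of order $o(\varepsilon^3)$ require $d\gg n^{4/(D+4)}$. When $\varepsilon$ is constant, every polynomial degree suffices, so there is no barrier at $\sqrt n$. Theorem 3(a) reveals the degree parameters and the link, so not knowing them costs nothing in the exponent.

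## 4 DISCUSSION

A local statistic can be both degree-corrected and a Ricci curvature, and MRC achieves this down to the optimal exponent. The result also separates two uses of network curvature. Community detection relies on the diagonal-dominating principle of Anonymous (n.d.), under which within-community edges have larger curvature. The target $\kappa_{ij}$ does not depend on the communities. On a round sphere, any consistent curvature has the same leading value on both kinds of edge. A leading-order gap between them therefore measures something other than the Ricci curvature of the latent space.

The results have three limitations. First, MRC is a theoretical construction. Its constants are large, it loses a factor $n^\eta$, and we report no experiments. Second, the link must be a smooth, compactly supported function of squared distance. This excludes hard-threshold graphs, where the threshold may differ. Third, we do not know whether the dependence on $R$ in Theorem 3(a) is attainable when $R$ is a power of $n$.

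## REFERENCES

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models. *FOCS*.

Anonymous (n.d.). Degree-corrected Ricci curvature for networks. Manuscript.

Borgs, C., Chayes, J., Lee, C. and Shah, D. (2017). Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. *NeurIPS*.

Bringmann, K., Keusch, R. and Lengler, J. (2019). Geometric inhomogeneous random graphs. *Theoret. Comput. Sci.*

Eguchi, S. (1992). Geometry of minimum contrast. *Hiroshima Math. J.*

Fefferman, C., Marty, J. and Ren, K. (2025). Reconstruction of manifold distances from noisy observations. Preprint.

Forman, R. (2003). Bochner's method for cell complexes and combinatorial Ricci curvature. *Discrete Comput. Geom.*

García Trillos, N. and Weber, M. (2023). Continuum limits of Ollivier's Ricci curvature on data clouds. arXiv:2307.02378.

Hausman, J., Newey, W., Ichimura, H. and Powell, J. (1991). Identification and estimation of polynomial errors-in-variables models. *J. Econometrics*.

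Hickok, A. and Blumberg, A. (2023). An intrinsic approach to scalar-curvature estimation for point clouds. Preprint.

van der Hoorn, P., Lippner, G., Trugenberger, C. and Krioukov, D. (2020). Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds. arXiv:2009.04306.

Huang, H., Jiradilok, P. and Mossel, E. (2025). Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.

Huang, H., Jiradilok, P. and Mossel, E. (2026). Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.*

Karrer, B. and Newman, M. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E*.

Kim, Y.-H. and McCann, R. (2010). Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.*

Krioukov, D., Papadopoulos, F., Kitsak, M., Vahdat, A. and Boguñá, M. (2010). Hyperbolic geometry of complex networks. *Phys. Rev. E*.

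Li, J., Xu, G. and Zhu, J. (2023). Hyperbolic network latent space model with learnable curvature. arXiv:2312.05319.

Lubold, S., Chandrasekhar, A. and McCormick, T. (2023). Identifying the latent space geometry of network models through analysis of curvature. *J. R. Stat. Soc. B*.

Ni, C.-C., Lin, Y.-Y., Gao, J., Gu, X. and Saucan, E. (2015). Ricci curvature of the Internet topology. *INFOCOM*.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*

Park, Y. J. and Li, D. (2025). Lower Ricci curvature for efficient community detection.

Serrano, M. Á., Krioukov, D. and Boguñá, M. (2008). Self-similarity of complex networks and hidden metric spaces. *Phys. Rev. Lett.*

Sia, J., Jonckheere, E. and Bogdan, P. (2019). Ollivier-Ricci curvature-based method to community detection in complex networks. *Sci. Rep.*

Wilkins-Reeves, S. and McCormick, T. (2022). Asymptotically normal estimation of local latent network curvature. arXiv:2211.11673.

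## A PROOFS

### A.1 PROOF OF PROPOSITION 1

Let $f_y=F(\operatorname{dist}_g(y,\cdot)^2/\varepsilon^2)$, and put
$$a(y)=\varepsilon^{-D}\int f_y\,d\mathrm{vol},\qquad b(y,y')=\varepsilon^{-D}\int f_yf_{y'}\,d\mathrm{vol}.$$
The other nodes attach to $\{i,j\}$ independently. The law of the triple is therefore determined by the probabilities of attaching to $i$, to $j$, and to both:
$$\rho\varepsilon^Dw_i\,a(y_i)\,\mathbb Ew,\qquad\rho\varepsilon^Dw_j\,a(y_j)\,\mathbb Ew,\qquad\rho^2\varepsilon^Dw_iw_j\,b(y_i,y_j)\,\mathbb Ew^2.$$

Put $y_i=y$ and $y_j=\exp_y(\varepsilon re)$. As $\varepsilon\to0$, $a$ and $b$ converge, uniformly for bounded $r$, to their Euclidean values $a_0$ and $b_0(r)$. Cauchy–Schwarz gives $b_0(r)<b_0(0)$ for $r>0$. We can thus choose $0<r_1<r_2$ with $b_0(r_1)>b_0(r_2)$ and $F'<0$ on $[0,r_2^2]$. For small $\varepsilon$, the intermediate value theorem gives $r\in[r_1,r_2]$ with
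$$\frac{b(y_i,y_j)}{a(y_i)a(y_j)}=\frac{b_0(r_1)+b_0(r_2)}{2a_0^2}.$$
Take $w_i=a_0/(2a(y_i))$ and $w_j=a_0/(2a(y_j))$, both of which tend to $1/2$. The three probabilities no longer depend on $M$, $y$ or $e$. $\square$

### A.2 PROOF OF LEMMA 1

The mixed derivative annihilates $\log a_i(s)+\log a_i(s')$. The smooth function $r^2$ satisfies $r(s,s')^2=\gamma_s(s'-s,s'-s)+O(|s'-s|^3)$. On the diagonal, it therefore vanishes together with its first derivatives, and $\partial_{s_k}\partial_{s'_l}r^2=-2\gamma_{kl}$. Since $(\log F)'(0)=-1/2$, (2) follows.

The ratio in the second claim equals $a_j(s')\pi_i^\top P\pi_jF(r^2)$. The $\gamma$-gradient of $r$ in its first argument is $-\varepsilon e_{ij}$, which gives the claim. $\square$

### A.3 NOTATION AND SCREENING

Sections A.3–A.7 prove Theorems 1 and 2. Implicit constants may depend on $M,g,F,P,\Lambda,\alpha,\eta,\Gamma$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^aY$ w.o.p. for every $a>0$. Polynomially many such bounds hold simultaneously. All summands below are bounded by a fixed power of $n$. Truncating them at a level that holds w.o.p. thus changes their means by less than any power of $n$, and we do so without comment when applying Bernstein's or Hoeffding's inequality.

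Let $\mathcal X$ be the disjoint union of $K$ copies of $(M,\gamma)$, and let $x_u=(y_u,\pi_u)\in\mathcal X$. Let $r$ be the distance on $\mathcal X$, infinite between copies. Write (1) as $\Omega_{uv}=\rho w_uw_vk(x_u,x_v)$, and put $k_x=k(x,\cdot)$.

Uniformly in $\varepsilon$, the space $\mathcal X$ has bounded geometry, $k$ has bounded derivatives of each order, and $k_x$ is supported in $K$ balls of radius $L$. Fix $r_0\in(0,1]$ with $F\ge1/2$ and $F'\le-1/4$ on $[0,r_0^2]$. Put
$$S=Nh^{2D},\qquad\lambda=h^{-D}d_*^{-1/2},\qquad\tau=\frac1{h^2S\sqrt\rho}=h^{-2D-2}m^{-1/2}.$$
The choices in (4) give
$$\lambda\le h^{10},\qquad\rho S\ge\lambda^{-2},\qquad\tau\le\tau\sqrt S\le h^8,\qquad h^{p+1}\le1/n\le\tau. \tag{6}$$

**Screening.** The sum $\sum_{v\in W}w_vk(x,x_v)$ has mean $\asymp N$ by Assumption 1. Its terms are at most $\rho^{-1/2}\le N/d$. By Chernoff's inequality and a net of polynomial size, it is $\asymp N$ for all $x$, w.o.p.

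Condition on the class assignment and on such parameters for $W$. The expected number of neighbors of $u$ in $W$ is then $\asymp w_ud$. For large $\Gamma$, a node with $w_u\in[1/\Lambda,\Lambda]$ is retained with probability at least $1/2$. For a larger constant $\Lambda'$, a node with $w_u\notin[1/\Lambda',\Lambda']$ is retained with probability at most $e^{-cd}$.

Condition further on the retained set, and on the w.o.p. event that all its members have $w_u\in[1/\Lambda',\Lambda']$. This conditioning acts on each node separately and involves no edge between retained nodes. We may therefore assume from now on that:

- every class has $\asymp n$ nodes;
- the pairs $(x_u,w_u)$, $u\ne i,j$, are i.i.d., with $w_u\asymp1$ and with $x_u$ having density $\asymp\varepsilon^D$ with respect to $\operatorname{vol}_\gamma$;
- the edges follow (1).

### A.4 LOCALIZATION

Define $\mu(B)=\varepsilon^{-D}\mathbb E[w\mathbf 1\{x\in B\}]$ and $\nu(B)=\varepsilon^{-D}\mathbb E[w^2\mathbf 1\{x\in B\}]$. Both have densities $\asymp1$ on $\mathcal X$. The operator $\mathcal K\phi(x)=\int k_x\phi\,d\nu$ is self-adjoint on $L^2(\nu)$. Put
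$$\Psi_x=a(x)\,\mathcal K^{q-1}k_x,\qquad a(x)^{-1}=\int\mathcal K^{q-1}k_x\,d\mu.$$

**Lemma 2.** $\|\Psi_x-\Psi_{x'}\|_{L^1(\mu)}\asymp\min\{1,r(x,x')\}$.

*Proof.* Let $t=\min\{1,r(x,x')\}$ and $\phi=a(x)k_x-a(x')k_{x'}$. The function $a$ is Lipschitz and $\asymp1$. Hence $\|\mathcal K^l\phi\|_{C^2}\lesssim t$ for $0\le l\le q$. These functions have supports of bounded volume, which proves the upper bound.

For the lower bound, we use a consequence of Taylor's theorem: if $\|f\|_{C^2}\lesssim t$ and $\|f\|_{C^1}\gtrsim t$, then $|f|\gtrsim t$ on a ball of constant radius, so $\|f\|_2\gtrsim t$. Here $\|\cdot\|_2$ is the norm of $L^2(\nu)$.

If $r=r(x,x')\le r_0$, then $\nabla k_x(x)=0$ gives $|\nabla\phi(x)|=2a(x')r|F'(r^2)|\gtrsim t$. If $r>r_0$, including $r=\infty$, then
$$\phi(x)-\phi(x')=\big(a(x)+a(x')\big)\big(1-k(x,x')\big)\gtrsim1.$$
In both cases $\|\phi\|_2\gtrsim t$. Next,
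$$\|\phi\|_2^2=a(x)\mathcal K\phi(x)-a(x')\mathcal K\phi(x')\lesssim t\,\|\mathcal K\phi\|_{C^1}.$$
So $\|\mathcal K\phi\|_{C^1}\gtrsim t$, and hence $\|\mathcal K\phi\|_2\gtrsim t$. Self-adjointness gives $\|\mathcal K^l\phi\|_2^2\le\|\mathcal K^{l-1}\phi\|_2\|\mathcal K^{l+1}\phi\|_2$. By induction, $\|\mathcal K^{q-1}\phi\|_2\gtrsim t$. The inequality $\|f\|_1\ge\|f\|_2^2/\|f\|_\infty$ and $\mu\asymp\nu$ finish the proof. $\square$

**Lemma 3.** $\delta(u,u')=\|\Psi_{x_u}-\Psi_{x_{u'}}\|_{L^1(\mu)}+O_\prec(d_*^{-1/2})$.

*Proof.* Condition on the parameters of $u,u'$. For $v\in V_l$, let $J_l(v)$ count the paths from $u$ to $v$ through $V_1,\dots,V_l$. Put $V_0=\{u\}$ and $J_0(u)=1$. Let $N_l=|V_l|\varepsilon^D\asymp N$, and define
$$b_l=w_u\rho^lN_1\cdots N_l\asymp w_ud^l,\qquad\phi_l(x)=b_l^{-1}\sum_{v\in V_l}J_l(v)w_vk(x,x_v).$$
We show by induction that
$$\max_vJ_l(v)\prec1+b_l/N,\qquad\|\phi_l-\mathcal K^lk_{x_u}\|_\infty\prec d_*^{-1/2}. \tag{7}$$

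Both bounds hold for $l=0$. Given the parameters and edges of the earlier layers, the triples $(x_v,w_v,J_l(v))$, $v\in V_l$, are i.i.d. Given also $(x_v,w_v)$, the variable $J_l(v)$ is a sum of independent nonnegative terms, each at most $\max J_{l-1}$, with mean
$$(b_l/N_l)\,w_v\,\phi_{l-1}(x_v)\lesssim b_l/N. \tag{8}$$
Bernstein's inequality gives the first bound in (7).

Consequently, $\phi_l(x)$ is a sum of conditionally independent nonnegative terms of size $\prec1/b_l+1/N\lesssim1/d_*$. By (8), its conditional mean is $\mathcal K\phi_{l-1}(x)=O(1)$. Its deviation is therefore $\prec d_*^{-1/2}$, uniformly in $x$ by a net. This gives the second bound.

By (4), $b_{q-1}\gtrsim n\ge N$, so $\max J_{q-1}\prec b_q/(Nd)$. One more application of Bernstein's inequality yields
$$J_q(v)=\frac{b_q}{N_q}\Big(w_v\,\mathcal K^{q-1}k_{x_u}(x_v)+O_\prec(d_*^{-1/2})\Big).$$
Both $J_q(v)$ and the main term vanish except at the $O(N)$ nodes with $r_{uv}\le qL$.

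For any fixed bounded $f$ with support of bounded volume,
$$N_q^{-1}\sum_{v\in V_q}w_vf(x_v)=\int f\,d\mu+O_\prec(N^{-1/2}).$$
Apply this first to $\mathcal K^{q-1}k_{x_u}$ and $\mathcal K^{q-1}k_{x_{u'}}$, to normalize the path counts, and then to $|\Psi_{x_u}-\Psi_{x_{u'}}|$. $\square$

Lemmas 2–3, (6), and Chernoff's inequality over a net now give the following facts w.o.p.

- **(C1)** Every ball of radius $t\in[h^2,1]$ contains $\asymp Nt^D$ nodes of $Z$.
- **(C2)** Each cell of $a$ lies within $O(h^2)$ of $x_a$ and has $\asymp S$ nodes.
- **(C3)** The patch $Z_i$ lies within $O(h)$ of $x_i$. For a constant $c_0>0$, it contains every node of $Z$ within $c_0h$ of $x_i$. The same holds for $j$.

Condition on all node parameters and all edges meeting $V_1\cup\dots\cup V_q$. The cells and patches are now fixed. The edges within $Z\cup U\cup T^1\cup T^2$ remain independent, with means (1).

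### A.5 THE CHART

Let $\Phi_a(x)=|U_a|^{-1}\sum_{v\in U_a}w_vk(x,x_v)$. These functions have bounded derivatives of each order, however irregular the node law is. By (C2), $\Phi_a=\bar w_ak_{x_a}+O(h^2)$ in $C^1$, where $\bar w_a\asymp1$ is the average of $w$ over $U_a$. In particular, $\Phi_i\asymp1$ within distance $r_0$ of $x_i$. On that ball, define
$$z(x)=\big(\Phi_{a_l}(x)/\Phi_i(x)\big)_{l\le D}.$$

**Lemma 4.** *For the tuple chosen in Step 3, w.o.p. $\zeta_i=z-\hat z_i$ is a chart on a ball of constant radius around $x_i$. The chart and its inverse have bounded derivatives of each order, and $|\zeta_i(x_i)|\prec\lambda$.*

*Proof.* For $b\in Z$ we have $\rho w_b|U_a|\gtrsim\lambda^{-2}$. Bernstein's inequality gives $X_b(a)=\rho w_b(\Phi_a(x_b)+O_\prec(\lambda))$. Hence $\hat z_b=z(x_b)+O_\prec(\lambda)$, simultaneously for all tuples and all $b\in Z_i$.

Let $v_b=O(h)$ be the normal coordinates of $x_b$ at $x_i$. Then $\hat z_b-\hat z_i=\nabla z(x_i)v_b+O(h^2)$. The determinant in Step 3 therefore equals
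$$\det\nabla z(x_i)\cdot\det(v_{b_1},\dots,v_{b_D})+O(h^{D+1}). \tag{9}$$

Take an orthonormal basis $e_1,\dots,e_D$ at $x_i$. By (C1) and (C3), there are $a_l\in Z$ within $h^2$ of $\exp_{x_i}(r_0e_l)$, and $b_l\in Z_i$ within $h^2$ of $\exp_{x_i}(c_0he_l/2)$. For this choice,
$$\nabla z_l(x_i)=2r_0|F'(r_0^2)|\,(\bar w_{a_l}/\bar w_i)\,e_l+O(h^2),$$
so (9) has absolute value $\gtrsim h^D$. The maximizing tuple must therefore satisfy $|\det\nabla z(x_i)|\gtrsim1$. Since the derivatives of $z$ are bounded, the inverse function theorem applies with uniform constants. $\square$

Define $\zeta_j$ in the same way, and condition also on the edges between $Z$ and $U$. Both charts are now fixed, and their images contain a ball of constant radius around $0$. Define
$$H_{ij}\big(\zeta_i(x),\zeta_j(x')\big)=\frac{k(x,x')}{\Phi_i(x)\Phi_j(x')},\qquad t^i_u=\rho w_u\Phi_i(x_u).$$
The function $H_{ij}$ has the form in Lemma 1 and has bounded derivatives. For nodes in the two chart domains, we have the exact identity
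$$\rho\,\Omega_{uv}=t^i_u\,t^j_v\,H_{ij}\big(\zeta_i(x_u),\zeta_j(x_v)\big). \tag{10}$$

### A.6 THE MATRIX DEGREE CORRECTION

**Lemma 5.** *Let $u\in T^1_a\cup T^2_a$ with $a\in Z_i$. Then*
$$\mathbb E\xi^i_u(\beta)=(t^i_u)^p\big(\zeta_i(x_u)/h\big)^\beta+O(\rho^p\tau),\qquad\xi^i_u(\beta)-\mathbb E\xi^i_u(\beta)\prec\rho^p\tau\sqrt S.$$
*The same bounds hold for $\omega^i_u$, with $\beta=0$ and $p-1$ in place of $p$.*

*Proof.* Write $Y_l=\sum_vc_{lv}A_{uv}$. The coefficients are $O(1/(hS))$ and are supported on $O(S)$ nodes. Moreover,
$$\mathbb EY_0=t^i_u\asymp\rho,\qquad\mathbb EY_l=t^i_u\,\zeta_{i,l}(x_u)/h=O(\rho)\quad(l\ge1).$$
Inclusion–exclusion over the partitions $\mathcal P$ of $\{1,\dots,p\}$ gives
$$\sum_{v_1,\dots,v_p\text{ distinct}}\ \prod_{s=1}^pf_s(v_s)=\sum_{\mathcal P}c_{\mathcal P}\prod_{I\in\mathcal P}\Big(\sum_v\prod_{s\in I}f_s(v)\Big). \tag{11}$$
The $c_{\mathcal P}$ are constants, and $c_{\mathcal P}=1$ for the partition into singletons.

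Let $Y_{l_1},\dots,Y_{l_p}$ be the factors of $\xi^i_u(\beta)$. Its mean is (11) with $f_s(v)=c_{l_sv}\Omega_{uv}$. The partition into singletons gives the stated main term. A singleton contributes a factor $O(\rho)$, and a block of size $b\ge2$ contributes
$$O\big(S(\rho/(hS))^b\big)=O\big(\rho^b/(h^2S)\big)=O(\rho^b\tau).$$
This proves the first claim.

Now take $f_s(v)=c_{l_sv}A_{uv}$. By Bernstein's inequality,
$$Y_l-\mathbb EY_l\prec\rho/(h\sqrt{\rho S})\le\rho\tau\sqrt S.$$
W.o.p., $u$ has $O(\rho S)$ neighbors in the support of the coefficients. By (6), a block of size $b\ge2$ then contributes
$$O\big(\rho S(hS)^{-b}\big)=O\big(\rho^b/(h^2\rho S)\big)=O(\rho^b\tau\sqrt S).$$
So $\xi^i_u(\beta)$ is within $O_\prec(\rho^p\tau\sqrt S)$ of the same main term, which proves the second claim. The argument for $\omega^i_u$ is identical. $\square$

**Lemma 6.** *Let $C_{ij}(\beta,\beta')=h^{|\beta|+|\beta'|}\,\partial_s^\beta\partial_{s'}^{\beta'}H_{ij}(0,0)/(\beta!\,\beta'!)$. Then $\rho\hat C_{ij}=C_{ij}+O_\prec(\tau)$. The same holds with $j$ replaced by $i$.*

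*Proof.* **The degree matrices.** Define
$$\bar G^\ell_i(a,\beta)=\frac1{|T^\ell_a|}\sum_{u\in T^\ell_a}(t^i_u)^p\big(\zeta_i(x_u)/h\big)^\beta.$$
For different $u$, the variables $\xi^i_u$ use disjoint sets of edges, so they are independent. A cell has $\asymp S$ nodes. Lemma 5 and Hoeffding's inequality give, entrywise,
$$G^\ell_i=\bar G^\ell_i+O_\prec(\rho^p\tau). \tag{12}$$

**The count matrix.** By Lemma 5 and (6), all the $\omega$'s are $O(\rho^{p-1})$ w.o.p. They are independent of the edges between $T^1$ and $T^2$. By Bernstein's inequality, replacing $A_{uv}$ with $\Omega_{uv}$ changes $B_{ij}(a,b)$ by
$$O_\prec\big(\rho^{2p-2}\sqrt\rho/S\big)=O_\prec(\rho^{2p-1}\tau).$$
For each fixed $v$, Lemma 5 and Hoeffding's inequality give
$$\frac1{|T^1_a|}\sum_{u\in T^1_a}\big(\omega^i_u-(t^i_u)^{p-1}\big)\Omega_{uv}\prec\rho^p\tau.$$
We may therefore replace $\omega^i_u$ with $(t^i_u)^{p-1}$, and then $\omega^j_v$ with $(t^j_v)^{p-1}$, at a further cost of $O_\prec(\rho^{2p-1}\tau)$.

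Insert (10) and expand $H_{ij}$ at the origin. Its arguments are $O(h)$, so the Taylor remainder is $O(h^{p+1})=O(\tau)$. Entrywise,
$$\rho B_{ij}=\bar G^1_i\,C_{ij}\,(\bar G^2_j)^\top+O_\prec(\rho^{2p}\tau). \tag{13}$$

**Conditioning.** We claim that all singular values of $\bar G^\ell_i$ are $\asymp\rho^p|Z_i|^{1/2}$. The upper bound holds because the entries are $O(\rho^p)$ and the number of columns is constant.

For the lower bound, let $f$ be a polynomial of degree at most $p$ whose coefficient vector has norm one. By (C2), row $a$ of $\rho^{-p}\bar G^\ell_i$ maps this vector to $c_af(\zeta_i(x_a)/h)+O(h)$, with $c_a\asymp1$. By Lemma 4, there is a constant $c_1>0$ such that $\zeta_i^{-1}(hs)$ is within $c_0h$ of $x_i$ whenever $|s|\le c_1$.

By compactness of the set of such polynomials, $|f|\gtrsim1$ on some ball of constant radius inside $\{|s|\le c_1\}$. By (C1) and (C3), this ball contains $\zeta_i(x_a)/h$ for $\gtrsim Nh^D\asymp|Z_i|$ nodes $a\in Z_i$. This proves the claim.

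**Conclusion.** By (12), w.o.p. $G^\ell_i$ has full column rank, and
$$\|(G^\ell_i)^+\|\lesssim\rho^{-p}|Z_i|^{-1/2},\qquad(G^\ell_i)^+\bar G^\ell_i=I+O_\prec(\tau).$$
The same holds for $j$. The error matrix in (13) has operator norm $\prec\rho^{2p}\tau(|Z_i||Z_j|)^{1/2}$, and $C_{ij}=O(1)$. Multiplying (13) by the two pseudoinverses proves the lemma. No step used $j\ne i$. $\square$

### A.7 PROOFS OF THEOREMS 1 AND 2

**The tensor.** Put $\sigma=h^{-4}\tau=h^{-2D-6}m^{-1/2}$, so that $\sigma\le h^4$. By Lemma 6, the derivatives of order at most four of $\rho\hat H_{ii}-H_{ii}$ and $\rho\hat H_{ij}-H_{ij}$ at the origin are $O_\prec(\sigma)$.

The factor $\rho$ does not affect (2), and $H_{ii}(0,0)\asymp1$. By Lemma 1,
$$\partial^\beta(\hat\gamma-\gamma)(0)\prec\sigma\qquad(|\beta|\le2).$$
By Lemma 4, the eigenvalues of $\gamma(0)$ are $\asymp1$. The curvature tensors are smooth functions of the metric and its first two derivatives, so their errors are also $O_\prec(\sigma)$. The origin is within $O_\prec(\lambda)$ of $x_i$. Since $(2D+6)\chi<\eta$, Theorem 1 follows.

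**The direction.** Let $\bar e$ be the $\gamma$-unit vector $\varepsilon e_{ij}$, written in the chart $\zeta_i$. The two origins are within $O_\prec(\lambda)$ of $x_i$ and $x_j$. By Lemma 1, the gradient in Definition 3, multiplied by $\sqrt\rho$, equals
$$\Phi_j(x_j)^{-1}\Delta_{ij}\,\bar e+O_\prec(\sigma+\lambda).$$
Normalizing gives $|\hat e-\bar e|\prec(\sigma+\lambda)/\Delta_{ij}$.

The Ricci tensors of $\gamma$ and $g$ coincide as bilinear forms. In the chart $\zeta_i$, their components and first derivatives are therefore $O(\varepsilon^2)$. Hence
$$|\mathrm{MRC}(i,j)-\kappa_{ij}|\prec\sigma+\varepsilon^2(\sigma+\lambda)/\Delta_{ij}.$$
Since $m\ge d_*$, we have $\sigma+\lambda\le2h^{-2D-6}d_*^{-1/2}$, and (5) follows. The construction never uses $A_{ij}$, so conditioning on it has no effect.

**Locality and running time.** If $\delta(u,u')<2$, then $u$ and $u'$ are within $2q$ hops. The patches and their cells thus lie within $4q$ hops of $\{i,j\}$. A nonzero determinant in Step 3 requires each $U_{a_l}$ to contain a neighbor of the patch. So only nodes $a_l$ within $4q+1$ hops matter, and their cells lie within $6q+1$ hops. Path counts use $q$ further hops, and screening uses one. Every sum and maximum ranges over tuples of nodes of bounded length, so the running time is polynomial. $\square$

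### A.8 PROOF OF THEOREM 3

We use Le Cam's two-point method. Let $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This quantity is subadditive over products, and $\mathsf H$ bounds the total variation distance. If $\mathsf H\le1/2$, then under one of the two laws any estimator misses by at least half the gap between the targets with probability at least $1/4$.

A nonnegative function $f$ on $\mathbb R$ satisfies $(f')^2\le2\|f''\|_\infty f$, so $\sqrt f$ is Lipschitz with constant $(\|f''\|_\infty/2)^{1/2}$. Applying this to $cF(r^2)$ and $1-cF(r^2)$, for $c\in[0,1]$, gives
$$\mathsf H^2\big(\mathrm{Ber}(cF(r^2)),\mathrm{Ber}(cF(r'^2))\big)\lesssim c\,(r-r')^2\,\mathbf 1\{\min(r,r')\le L\}. \tag{14}$$

**Part (a).** Choose a smooth function $\varphi$ that equals $-\operatorname{dist}_g(y_i,\cdot)^2/2$ within distance $2L\varepsilon_0$ of $y_i$, and is bounded in absolute value by $\operatorname{dist}_g(y_i,\cdot)^2/2$ everywhere. Put $g_t=e^{2t\varphi}g$, and leave the law of the node parameters unchanged. For small $t_0$, the model conditions hold for all $|t|\le t_0$, with $2\Lambda$ in place of $\Lambda$.

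At $y_i$ we have $\varphi=0$, $\nabla\varphi=0$ and $\nabla^2\varphi=-g$. The conformal change formula gives, at this point,
$$\operatorname{Ric}(g_t)=\operatorname{Ric}(g)-t(D-2)\nabla^2\varphi-t(\operatorname{tr}\nabla^2\varphi)g=\operatorname{Ric}(g)+2(D-1)tg.$$
Since $\varphi$ is radial, the radial path from $y_i$ to $y_j$ remains minimizing, and $e_{ij}$ is unchanged. Thus $\kappa_{ij}$ changes by $2(D-1)t\varepsilon^2$.

Under any of these metrics, all nodes within $R$ hops of $\{i,j\}$ lie in a fixed $g$-ball $B$ of radius $O(R\varepsilon)$ around $y_i$. It suffices to compare the joint laws of all node parameters and all edges between nodes in $B$. For a pair in $B$ that contributes to (14), the minimizing paths stay where $|\varphi|\lesssim R^2\varepsilon^2$. So $r_{uv}$ changes by $O(|t|R^2\varepsilon^2)$.

By Assumption 1, the expected sum of $\theta_u\theta_v$ over these pairs is $O(\rho\cdot NR^D\cdot N)=O(mR^D)$. This includes the pairs containing $i$ or $j$, which contribute $O(\sqrt\rho N)=O(m)$. The node parameters have the same law in both models, so
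$$\mathsf H^2\lesssim t^2\varepsilon^4mR^{D+4}. \tag{15}$$
Take $t=c\min\{1,(\varepsilon^4mR^{D+4})^{-1/2}\}$ with $c$ small.

**Part (b).** Since $e_{ij}$ is not an eigenvector, the function $e\mapsto\operatorname{Ric}_{y_i}(e,e)$ on the unit sphere has nonzero gradient at $e_{ij}$. Rotate $y_j$ about $y_i$ in that direction, through the angle $t=c/\sqrt{w_jd}$. This changes $\kappa_{ij}$ by $\gtrsim t\varepsilon^2$ and each $r_{ju}$ by $O(t)$. By (14) and Assumption 1, the laws of the whole graph satisfy $\mathsf H^2\lesssim w_jd\,t^2=c^2$. A small $c$ completes the proof. $\square$

The same calculation shows that any displacement of $y_j$ by $c\varepsilon/\sqrt{w_jd}$ cannot be detected reliably, as stated in the Introduction.

### A.9 PROOF OF COROLLARY 1

Note that $nd\,\varepsilon^{D+4}=m\varepsilon^4$. For the first claim, apply Theorem 2 with $\alpha/2$ and $\eta'=\min\{\alpha,\eta\}/4$, conditionally on the parameters of each pair, and take a union bound. On all regular edges, the error divided by $\varepsilon^2$ is at most
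$$n^{\eta'}\big(n^{-\eta/2}+(\log n)^{3/2}n^{-\alpha/2}\big)\to0.$$

By Assumption 1, the expected number of edges is $\asymp nd$. Edges with an endpoint satisfying $w<1/\log n$ contribute $O(nd/\log n)$. For a constant $C$, edges with $\Delta_{ij}<1/\log n$ contribute at most
$$Cnd\int_0^LF(r^2)\,\mathbf 1\big\{r|F'(r^2)|\le C/\log n\big\}\,r^{D-1}\,dr.$$
If $F'<0$ wherever $F>0$, this is $o(nd)$ by dominated convergence.

If $m\varepsilon^4=O(1)$ and $R$ is bounded, Theorem 3(a) gives an error $\gtrsim\varepsilon^2$. For the last claim, let $g$ be flat. The metrics $g_{t_0}$ and $g_{-t_0}$ give $\kappa_{ij}$ opposite signs. If $m\varepsilon^4\le n^{-\eta}$ and $R=n^{o(1)}$, then (15) shows that the total variation distance between the two observed laws tends to zero. $\square$
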